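# Shuffling Reveals No More Than Sampling: A Simulation Theorem for Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy amplification by shuffling shows that anonymous, locally private reports have essentially the Rényi privacy guarantees of a Gaussian mechanism [FMT23]. Such results compare two neighboring datasets, and the reductions behind them are given all the other records. They do not describe what the reports reveal about the dataset as a whole.

We give such a description. The output of any adaptive sequence of $\varepsilon_0$-DP local randomizers on $n$ shuffled records can be generated, with exponentially small error, from $e^{O(\varepsilon_0)}n$ randomized-response bits of users sampled *with replacement*. It can also be generated from the same number of Gaussian-noised averages. One simulator works for all datasets, and no bound depends on the size of the domain. For constant $\varepsilon_0$ we prove a converse, so that shuffled local protocols and the Gaussian mechanism are equivalent up to logarithmic factors. We also show that $\tilde\Theta(ne^{\varepsilon_0})$ locally private samples are necessary and sufficient for vanishing error when $\varepsilon_0\le c\ln n$.

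## 1 Introduction

In the shuffle model, $n$ users randomize their data and a server receives the reports in random order [BEM+17]. Anonymity strengthens the local differential privacy (LDP) guarantee of each report [EFMRTT19, CSUZZ19, BBGN19]. Feldman, McMillan and Talwar [FMT21, FMT23] determined the extent of this effect for adaptively chosen $\varepsilon_0$-DP randomizers. For $\varepsilon_0\ge1$ and a wide range of orders $\alpha$, the Rényi divergence between the outputs on neighboring datasets is $O(\alpha e^{\varepsilon_0}/n)$. Later work gives sharper bounds for specific randomizers and Gaussian asymptotics for their privacy curves [SCW25, TL26, Shv26].

A Rényi divergence that is linear in $\alpha$ is the guarantee of the Gaussian mechanism. For constant $\varepsilon_0$, the value $O(\alpha/n)$ is also what one gets by asking $n$ independently sampled users for a noisy bit. This suggests a stronger statement: a shuffled protocol might actually *be* a post-processing of one of these two mechanisms. Every privacy guarantee and every lower bound for them would then apply to shuffling.

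The known reductions do not show this. The post-processing function in [FMT23] takes both neighboring datasets as input and hides only the choice between them. The classical simulation of local protocols by statistical queries [KLNRS11] and the simulation of interactive protocols in [JMNR19] do not need the data, but they assume independent inputs. Shuffled records are drawn without replacement until the dataset is exhausted.

This dependence cannot be ignored. Finite de Finetti theorems show that $k$ draws without replacement are close to $k$ independent draws when $k=o(\sqrt n)$ [DF80]. Han and Niles-Weed [HN24] extend this to $k=o(n)$ for draws passed through a fixed noisy channel. They also show that the $\chi^2$ divergence remains bounded at $k=n$. It does not vanish there, however. For binary randomized response on a balanced dataset, the sum of the reports has variance $ne^{\varepsilon_0}/(e^{\varepsilon_0}+1)^2$ under shuffling and $n/4$ under sampling.

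### 1.1 Our contribution

Our main result is that the stronger statement is true (Theorem 3.1 and Corollary 5.2). Every adaptive shuffled protocol can be simulated from $e^{O(\varepsilon_0)}n$ randomized-response bits of independently sampled users, or from as many Gaussian-noised averages. The error in total variation is $O(n\exp(-n/e^{O(\varepsilon_0)}))$ on every dataset. The theorem also covers protocols that return to the same user, at a cost proportional to the number of messages.

A local protocol that solves a symmetric problem on every input also solves it on shuffled inputs. The theorem therefore extends the simulation of [KLNRS11] from independent inputs to worst-case datasets.

Our second result identifies the number of samples needed (Section 4). If sampled users may send arbitrary $O(\varepsilon_0)$-DP reports, then $\tilde O(ne^{\varepsilon_0})$ of them suffice for vanishing error. Conversely, $\Omega(ne^{\varepsilon_0})$ are needed even if they send their raw data.

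Our third result is a converse (Theorem 5.3). One shuffled pass with constant $\varepsilon_0$ simulates $n/\mathrm{polylog}(n)$ adaptive Gaussian queries. The two models thus have the same power, for every task, up to logarithmic factors. We also derive a guarantee that no DP or Rényi DP bound implies: for constant $k$ and $\varepsilon_0$, a secret shared among $k$ records is revealed with advantage only $O(n^{-k/2})$ (Corollary 5.4).

The simulator generates one message at a time. The law of the next message is a ratio of $n\times n$ permanents, and it must be sampled using a number of noisy bits that does not grow with $n$. We express the ratio through a monomer–dimer recursion [HL72] and show that the recursion contracts. On typical transcripts it is nearly linear. This lets us evaluate it without bias by a branching process that dies out quickly. Contraction of such recursions was used for approximate counting in [BGKNT07], and subcritical recursion for perfect sampling in [AJ22]. We combine these ideas with Bernoulli factories [NP05].

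We do not improve the numerical privacy bounds of [FMT23]. The Rényi parameter of our simulator matches theirs up to a constant factor only when $\varepsilon_0$ is constant, and the exponent in $e^{O(\varepsilon_0)}$ is not optimized. The simulator with a nearly optimal number of samples has polynomially, rather than exponentially, small error.

## 2 Preliminaries

Throughout, $\varepsilon_0\ge1$ and $\kappa=e^{\varepsilon_0}$. Protocols with smaller $\varepsilon_0$ are covered by taking $\varepsilon_0=1$. All implicit constants are absolute. The data domain $\mathcal D$ and the message spaces are finite but arbitrary. For $X=(x_1,\dots,x_n)\in\mathcal D^n$, let $\mu$ be the empirical distribution and write $\mu(f)=\frac1n\sum_jf(x_j)$.

**Definition 2.1 (Local protocol).** A protocol $\mathcal A$ has $n$ *positions*, holding inputs $\xi_1,\dots,\xi_n$, and runs for $T\ge n$ rounds. In round $t$ the server uses $z_{1:t-1}$ to choose a position $i_t$ and a randomizer $\mathcal R^{(t)}$. It receives $z_t=\mathcal R^{(t)}(\xi_{i_t})$. Given a transcript prefix, the *likelihood* of position $s$ is
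$$q_s(x)=\prod_{t:\,i_t=s}\Pr[\mathcal R^{(t)}(x)=z_t].$$
The protocol is $\varepsilon_0$-LDP if $q_s(x)\le\kappa\, q_s(x')$ for all possible prefixes and all $s,x,x'$. It is *single-pass* if $T=n$ and $i_t=t$.

A prefix has probability $\prod_sq_s(\xi_s)$, so this is the usual requirement that the transcript be $\varepsilon_0$-DP. A randomized server is handled by conditioning on its coins.

We write $\mathcal A_{\rm s}(X)$ for the transcript when $\xi_s=x_{\pi(s)}$ and $\pi$ is a uniformly random permutation. The single-pass case is the model of [FMT21, FMT23]. It includes shuffling the outputs of a fixed randomizer.

**Definition 2.2 (Queries).** Let $f:\mathcal D\to[-1,1]$. Each of the following uses fresh randomness.

- An *RR query* draws $x\sim\mu$ and returns a sign with conditional mean $f(x)/3$. This is a $(\ln2)$-DP randomizer.
- A *Gaussian query* returns $\mu(f)+N(0,1)$.
- An *$\varepsilon$-DP report* draws $x\sim\mu$ and returns $\mathcal R(x)$, for an $\varepsilon$-DP randomizer $\mathcal R$ chosen by the caller.

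**Definition 2.3 (Simulator).** A simulator for $\mathcal A_{\rm s}$ knows the protocol and accesses $X$ only through adaptively chosen queries. It has *error* $\beta$ if, for every $X$, its output is within total variation distance $\beta$ of $\mathcal A_{\rm s}(X)$.

A random cost $Q$ has *scale* $L\ge1$ if $\mathbb Ee^{Q/L}\le2$. Suppose that each call to a subroutine has cost of scale $L$, conditioned on the past. We use two standard facts.

1. The cost of $m$ calls exceeds $L(m+y)$ with probability at most $e^{-y}$.
2. If the number of calls has scale $L'$, then their total cost has scale $2LL'$.

The first is Markov's inequality. For the second, $2^{-k/L'}\exp(\sum_{i\le k}Q_i/(LL'))$ is a supermartingale by Jensen's inequality, and Cauchy–Schwarz gives the claim.

We also need a quantitative form of the Bernoulli factory of [NP05]. A proof is in Appendix A.

**Lemma 2.4.** Let $K\ge1$ and $\sigma\in(0,1/2]$. There is an algorithm that reads i.i.d. samples in $[-K,K]$ with unknown mean $F\in[\sigma,1-\sigma]$ and outputs a bit with mean exactly $F$. The number of samples it reads has scale $(K/\sigma)^{O(1)}$.

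## 3 Simulation of Shuffling by Sampling

The following theorem is our main result.

**Theorem 3.1.** There is an absolute constant $C$ such that, for every $\varepsilon_0$-LDP protocol $\mathcal A$ with $n$ positions and $T$ rounds, $\mathcal A_{\rm s}$ has a simulator that makes at most $e^{C\varepsilon_0}T$ RR queries and has error
$$O\left(T\exp\left(-n/e^{C\varepsilon_0}\right)\right).$$

We start with the law of the next message. Fix $X$ and a transcript prefix. A *density* is a function $p=q/\mu(q)$, where $q>0$ and $\max q\le\kappa\min q$. Thus $p\in[1/\kappa,\kappa]$ and $\mu(p)=1$. An algorithm is given $p$ by being given $q$, scaled so that $\min q=1/\kappa$. It does not know $\mu(q)$. Let $p_s=q_s/\mu(q_s)$, so that $p_s\equiv1$ for positions that have not spoken.

For a set $S$ of positions and a set $B$ of records with $|B|=|S|$, let $F(S,B)$ be the permanent of $(p_s(x_j))_{s\in S,j\in B}$. For $|A|=|S|+1$, define
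$$Z(S,A)=\sum_{j\in A}F(S,A\setminus j),\qquad G(S,A,p)=\sum_{j\in A}\frac{F(S,A\setminus j)}{Z(S,A)}\,p(x_j).$$
In words, $G$ is the mean of $p$ at the record left over when $S$ is matched into $A$. In particular $G\in[1/\kappa,\kappa]$. We call $d=n-|A|$ the *depth*.

Suppose position $i$ speaks next, using $\mathcal R$, and abbreviate $G(p)=G([n]\setminus i,[n],p)$. For a possible message $z$, let $q^z(x)=q_i(x)\Pr[\mathcal R(x)=z]$ and $p^z=q^z/\mu(q^z)$. Summing over the record held by $i$ gives
$$\Pr[z\mid\text{prefix}]\ \propto\ \mu(q^z)\,G(p^z).\tag{1}$$
With independent inputs the factor $G$ would be absent. The next lemma gives a recursion for it.

**Lemma 3.2.** Let $N=|A|$ and let $\mu_A$ denote the average over the records in $A$. For every real $\lambda$,
$$G(S,A,p)=\lambda+\mu_A\big((p-\lambda)\,b\big),\qquad \frac1{b(j)}=\frac1N\left(1+\sum_{s\in S}\frac{p_s(x_j)}{G(S\setminus s,A\setminus j,p_s)}\right).\tag{2}$$

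*Proof.* The quantity $Z(S,A)$ is a sum over injections of $S$ into $A$. Splitting it according to which position, if any, is mapped to $j$ gives
$$Z(S,A)=F(S,A\setminus j)+\sum_{s\in S}p_s(x_j)Z(S\setminus s,A\setminus j).$$
Expanding along row $s$ gives $F(S,A\setminus j)=Z(S\setminus s,A\setminus j)\,G(S\setminus s,A\setminus j,p_s)$. Hence $b(j)=NF(S,A\setminus j)/Z(S,A)$. It follows that $\mu_A(b)=1$ and $\mu_A(pb)=G(S,A,p)$. ∎

A positive $\lambda$ makes (2) a contraction, so approximate solutions are close to $G$.

**Lemma 3.3.** Let $1\le h<n$ and $0\le\delta\le1/(4\kappa^2)$. For each density choose $\lambda(p)\in[1/(2\kappa),\min p]$. Suppose that $\tilde G\in[1/2,2]$ is defined at depths $d\le h$. Suppose also that, at depths $d<h$, it is within a factor $1+\delta$ of the right-hand side of (2) evaluated with $\tilde G$ and $\lambda(p)$. Then at depth $0$, $\tilde G$ and $G$ are within a factor
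$$1+4\kappa^2\delta+2\kappa e^{-h/(4\kappa^2)}.$$

*Proof.* Let $\Lambda_d$ be the largest ratio, in either direction, between $G$ and $\tilde G$ at depth $d$. Then $\Lambda_h\le2\kappa$.

At depth $d<h$, the two versions of $b$ are within a factor $\Lambda_{d+1}$. So are the two versions of $\mu_A((p-\lambda)b)$, since $p\ge\lambda$. Let $m$ be the smaller of these two numbers. Since $\lambda+m\le G\le\kappa$, the two right-hand sides are within a factor
$$\frac{\lambda+\Lambda_{d+1}m}{\lambda+m}\le1+\left(1-\frac1{2\kappa^2}\right)(\Lambda_{d+1}-1).$$
Therefore $\Lambda_d-1\le\delta+(1-\frac1{4\kappa^2})(\Lambda_{d+1}-1)$. Iterating proves the lemma. ∎

A prefix is *$\eta$-balanced* if $\left|\frac1n\sum_{s=1}^np_s(x_j)-1\right|\le\eta$ for every record $x_j$. For such a prefix the constant $1$ nearly solves (2). We show next that this is the typical case.

**Lemma 3.4.** Let $n\ge2\kappa$ and $\eta\in(0,1]$. The probability that some prefix of $\mathcal A_{\rm s}(X)$ is not $\eta$-balanced is at most $2n(en)^{2\kappa}\exp(-n\eta^2/(4\kappa^2))$.

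*Proof.* First run the protocol on independent inputs drawn from $\mu$. In each round only one density $p_i$ changes, and it becomes $p^z$ with probability $\mu(q^z)/\mu(q_i)$. Its conditional mean is therefore $p_i$. Hence
$$M=\prod_s\big(1+a(p_s(x_j)-1)\big),\qquad a=\pm\frac{\eta}{2\kappa^2},$$
is a positive martingale with initial value $1$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, a violation at $x_j$ forces $M\ge\exp(n\eta^2/(4\kappa^2))$ for one of the signs. By the maximal inequality, a violation has probability at most $2n\exp(-n\eta^2/(4\kappa^2))$.

The likelihood ratio of the shuffled transcript to the independent one is $\frac{n^n}{n!}\operatorname{per}(p_s(x_j)/n)$. Put $k=\lfloor n/\kappa\rfloor$. Each row of this matrix is a probability vector with entries at most $1/k$. It is thus a convex combination of uniform vectors on $k$-element sets.

Brégman's theorem [Bre73] states that an $n\times n$ zero-one matrix with $k$ ones in every row has permanent at most $(k!)^{n/k}$. By multilinearity (see also [Sou03]) and $k!\le ek(k/e)^k$, the likelihood ratio is at most
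$$e^n\left(\frac{(k!)^{1/k}}k\right)^n\le(ek)^{n/k}\le(en)^{2\kappa}.\qquad∎$$

We now turn to evaluating (2) with RR queries. An *estimator* for a number, or for a function on $\mathcal D$, outputs a number or an explicit function with the correct pointwise mean. It is *cheap* if its output is bounded by $\kappa^{O(1)}$ and its number of queries has scale $\kappa^{O(1)}$.

Cheap estimators are closed under averages and under a constant number of sums and products. If $v$ has a cheap estimator then so does $\mu(v)$, using one more query.

**Lemma 3.5.**

(a) Suppose $F$ has a cheap estimator and $F\in[a+\sigma,a'-\sigma]$, where $a,a',\sigma$ are known and $|a|,|a'|,1/\sigma\le\kappa^{O(1)}$. Then $F$ has a cheap estimator with values in $\{a,a'\}$.

(b) If $v$ has a cheap estimator with values in $[1/P,P]$, where $2\le P\le\kappa^{O(1)}$, then so does $1/v$.

*Proof.* Part (a) is Lemma 2.4 after rescaling. For (b), put $r=1-P^{-2}$. Draw $k\ge1$ with probability $(1-r)r^{k-1}$, take independent estimates $\hat v_1,\dots,\hat v_k$, and output
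$$\frac1P\left(1+\frac{\prod_{l\le k}(1-\hat v_l/P)}{(1-r)r^{k-1}}\right)\in[1/P,P].$$
The mean is $P^{-1}\sum_{k\ge0}(1-v/P)^k=1/v$. ∎

In particular, $1/\mu(q)$ has a cheap estimator with values in $[1/(2\kappa),2\kappa]$. Hence densities, averages of densities and reciprocals of such averages all have cheap estimators.

Applying Lemma 3.5 at every level of (2) would have cost exponential in the depth. The next lemma avoids this and is the core of the proof.

**Lemma 3.6.** There is $\eta=\kappa^{-O(1)}$ with the following property. Let $h=\lfloor\eta n/\kappa\rfloor\ge1$. There is an estimator which, given any $\eta$-balanced prefix and any density $p$, is cheap and has mean $\tilde G(p)\in[1/2,2]$ within a factor $1+2\kappa e^{-h/(4\kappa^2)}$ of $G(p)$.

*Proof.* Set $\lambda=1/(2\kappa)$. The simulator cannot identify the records removed in (2), so we treat their values as variables.

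**The truncated recursion.** Let $d\le h$, $N=n-d$ and $|S|=N-1$. For $u\in\mathcal D^d$, define the signed measure $\mu_u=(n\mu-\sum_l\delta_{u_l})/N$. Set $e_h=0$. For $d<h$, define $e_d=e_d(S,p;u)$ by
$$1+e_d=\lambda+\mu_u(cb),\qquad c=p-\lambda,\qquad b=\frac1{v+\Delta},$$
where
$$v(x)=\frac{1+\sum_{s\in S}p_s(x)}N,\qquad\Delta(x)=\frac1N\sum_{s\in S}p_s(x)w_s(x),$$
$$w_s(x)=\frac1{1+e_{d+1}(S\setminus s,p_s;u,x)}-1.$$
The induction below shows that these quantities are well defined and that $|e_d|\le1/2$.

The functions $e_d$ are symmetric in $u$. When $u$ lists the values of the records outside $A$, we have $\mu_u=\mu_A$, so $\tilde G=1+e_d$ satisfies (2) exactly. Lemma 3.3 with $\delta=0$ then gives the claimed accuracy. It remains to estimate $e_0$.

Expanding $b$ in powers of $\Delta$ and using $\mu(c)=1-\lambda$ gives
$$e_d=\mu\Big(c\big(\tfrac1v-1\big)\Big)-\mu\Big(\frac{c\Delta}{v^2}\Big)+\sum_{k\ge2}\mu\Big(\frac{c(-\Delta)^k}{v^{k+1}}\Big)+\frac1N\sum_{l=1}^d\big(\mu(cb)-(cb)(u_l)\big).\tag{3}$$
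The set $S$ omits $d+1\le h$ positions, and $N\ge n/2$. Balance therefore implies
$$|v(x_j)-1|\le\frac{\eta n+h\kappa}{N}\le4\eta\quad\text{for all }j.\tag{4}$$

**Weights.** For $s\in S$ let
$$K_s=\mu(cp_s/v^2)\in[\kappa^{-4}/2,\kappa^4],\qquad\mu_s(f)=\mu(cp_sf/v^2)/K_s.$$
Thus $\mu_s$ is a probability measure. By Lemma 3.5, $\mu_s(f)$ has a cheap estimator, uniformly over $|f|\le1$. Let $\Gamma=\kappa^{O(1)}$, with $\Gamma\ge3$, bound its output.

A *monomial* is an expression $y\prod_{l\in I}f_l(u_l)$ with $|f_l|\le1$. Its *size* is $|y|\Gamma^{|I|}$. We regard $x$ as the variable $u_{d+1}$.

Fix $\tau\in(0,\ln2]$, to be chosen below. Consider a family of functions of these variables, indexed by parameters such as $(S,p)$. It has *weight at most $W$* if there is one known number $a$ such that every member has an unbiased estimator that outputs a monomial of size at most $a$ and makes $Q$ queries, with
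$$a\,\mathbb Ee^{\tau Q}\le W.$$
The weight bounds the absolute value of each function in the family. It obeys the following rules.

- Weights multiply under products, by running the estimators independently.
- Weights add under countable sums. Choose term $k$ with probability $a_k/\sum_ja_j$ and divide its output by this probability.
- Substituting $x=u_l$ does not increase the weight.
- Integrating $x$ against $\mu$ at most doubles the weight. Replace the factor $f(x)$, if present, by three times the answer to the RR query $f$.

**Choice of constants.** Let $H=\kappa^{O(1)}$ be $2\Gamma$ times a common bound, at least $1$, on the outputs of the cheap estimators for $c$, $p_s$ and $1/v$. Neither $\Gamma$ nor $H$ depends on $\eta$ or $\tau$. Set
$$\theta=\frac\lambda{200H^6},\qquad\eta=\frac{\lambda\theta}{400H^2}.$$
The construction below uses a fixed list of cheap, non-recursive routines. Let $L=\kappa^{O(1)}$ bound their scales, and set $\tau=\lambda/(100L)$. By Jensen's inequality, each routine has $\mathbb Ee^{\tau Q}\le1+\lambda/100$. In particular $c$, $p_s$ and $1/v$ have weight at most $H$.

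**The induction.** We claim that $e_d$ has weight at most $\theta$. This is clear for $d=h$. Assume it at depth $d+1$. Then $w_s=\sum_{k\ge1}(-e_{d+1})^k$ has weight at most $\theta/(1-\theta)$, and $\Delta$ has weight at most $2H\theta$. Consequently $c(-\Delta)^k/v^{k+1}$ has weight at most $H^2(2H^2\theta)^k$. The expansion of $b$ therefore converges, and $cb$ has weight at most $2H^2$. We bound the four terms of (3) in turn.

*First term.* By (4) its absolute value is at most $8\eta$. Lemma 3.5(a) gives a cheap estimator with values $\pm16\eta$, so its weight is at most $32\eta$.

*Second term.* Let $\bar K=\frac1N\sum_sK_s$. The term equals $-\bar K\,\mathbb E_s[\mu_s(w_s)]$, where $s\in S$ is drawn with probability proportional to $K_s$. By (4),
$$0\le\bar K\le\mu(c/v)\le\frac{1-\lambda}{1-4\eta}\le1-\frac{3\lambda}4.$$
So $\bar K$ has a cheap estimator with values $\pm(1-\lambda/2)$.

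To draw $s$, repeatedly propose a uniform element of $S$ and accept it with probability $K_s/(2\kappa^4)$, using Lemma 3.5(a). This is exact and cheap. Then run the estimator for $w_s$ once.

If the resulting monomial has no factor in $x$, integration against $\mu_s$ leaves it unchanged. Otherwise, replace its factor $f(x)$ by an estimate of $\mu_s(f)$. By the choice of $\Gamma$, the size does not increase in either case. We have used three cheap routines, so the weight of this term is at most
$$\left(1-\frac\lambda2\right)\left(1+\frac\lambda{100}\right)^3\frac\theta{1-\theta}\le\left(1-\frac\lambda4\right)\theta.$$

*Third term.* Its weight is at most $2\sum_{k\ge2}H^2(2H^2\theta)^k\le16H^6\theta^2=0.08\lambda\theta$.

*Fourth term.* Its weight is at most $(d/N)\cdot6H^2\le12\eta H^2$.

The first and fourth terms together contribute at most $44\eta H^2=0.11\lambda\theta$. The total is therefore at most $\theta$, which proves the claim.

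At depth $0$ a monomial is just a number. Let $a\le\theta$ be the size bound of the estimator for $e_0$. With probability $a/\theta$, run it and multiply its output by $\theta/a$. Otherwise output $0$. The result is unbiased, is bounded by $\theta$, and has $\mathbb Ee^{\tau Q}\le2$. ∎

*Proof of Theorem 3.1.* We may assume $n\ge\kappa^{C_0}$ for a large constant $C_0$, since otherwise the error bound is trivial. Fix any $x_*\in\mathcal D$. In each round, repeatedly draw $z\sim\mathcal R(x_*)$ and accept it with probability
$$\frac1{4\kappa}\,\mu\!\left(\frac{q^z}{q^z(x_*)}\right)\tilde G(p^z)\in\left[\frac1{8\kappa^2},\frac12\right].$$
On an $\eta$-balanced prefix, Lemmas 3.6 and 3.5(a) implement this coin, and the cost of the round has scale $L'=\kappa^{O(1)}$.

The accepted message has law proportional to $\mu(q^z)\tilde G(p^z)$. By (1), this is within total variation distance $O(\kappa e^{-h/(4\kappa^2)})$ of the true law. The simulator aborts if it would exceed $2L'T$ queries.

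Couple the simulated and true transcripts until they disagree or reach an unbalanced prefix. Rounds that start from balanced prefixes exceed the budget with probability at most $e^{-T}$. By Lemma 3.4, the error is at most
$$O\big(T\kappa e^{-h/(4\kappa^2)}\big)+e^{-T}+2n(en)^{2\kappa}e^{-n\eta^2/(4\kappa^2)}.$$
For $n\ge\kappa^{C_0}$ this is $O(Te^{-n/\kappa^C})$. ∎

## 4 Nearly Optimal Bound for the Number of Samples

We now let sampled users send longer reports and determine how many samples are needed. For a small constant $c>0$ and $\varepsilon_0\le c\ln n$, the next two theorems give the answer $\tilde\Theta(ne^{\varepsilon_0})$.

**Theorem 4.1 (Upper bound).** For $n\ge3$ and every single-pass $\varepsilon_0$-LDP protocol, $\mathcal A_{\rm s}$ has a simulator that uses $ne^{\varepsilon_0}(\ln n)^{O(1)}$ reports, each $(3\varepsilon_0+2)$-DP, and has error $(e^{\varepsilon_0}\ln n)^{O(1)}/\sqrt n$.

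The simulator keeps only the linear part of (2) and evaluates it by a random walk on positions. Each message then has relative error about $1/n$, and these errors add up in squares.

*Proof.* Let $\ell=\ln^2n$ and $\eta=\kappa^2\ell/\sqrt n$. We may assume $n\ge(\kappa\ell)^{C_0}$ for a large constant $C_0$. The symbol $\lesssim$ hides factors $(\kappa\ell)^{O(1)}$, and *negligible* means $n^{-\omega(1)}$.

Write a density as $p=aq$ with $\min q=1/\kappa$, so that $a=1/\mu(q)\in[1,\kappa]$. In this proof we take $\lambda=\lambda(p)=a/(2\kappa)$ and $c=p-\lambda$. A subscript $s$ refers to $p_s$.

**Estimating $a$.** Ask sampled users for bits with mean $q(x)/2$ until $k$ ones appear. The number of reports divided by $2k$ is an unbiased estimate of $a$.

First take $k=\lceil\ell\rceil$ to get a rough estimate $\bar a$, clipped to $[1,\kappa]$. Then repeat with $k=\lceil\kappa\ell^4/\bar a\rceil$. By Chernoff bounds, except with negligible probability, this uses $O(\kappa\ell^4)$ reports and returns a value in $a(1\pm\sqrt\lambda/\ell)$. For the analysis we clip every such estimate to this interval. This has a negligible effect on its mean and on the simulator's output.

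After generating $z_s$, the simulator stores a fresh estimate $\hat a_s$ and sets $\hat p_s=\hat a_sq_s$. For unused positions $a_s=\kappa$ is known, and we use it in place of any estimate. Put
$$v=\frac1n\sum_{s=1}^np_s,\qquad\hat v=\frac1n\sum_{s=1}^n\hat p_s.$$
The function $\hat v$ is known to the simulator.

**The walk.** To take a step from $p=aq$, sample users until one does not answer "retry". A user holding $x$ answers "retry" with probability $1-q(x)/2$ and "stop" with probability $1/(4\kappa)$. Otherwise the user sends, independently,

- a position $s$, chosen with probability $\hat p_s(x)/(n\hat v(x))$, and
- a value $\sigma=\pm4\eta$ whose mean is $1-\hat v(x)$ clipped to $[-2\eta,2\eta]$.

Output probabilities differ between inputs by a factor of at most $2\kappa\cdot\kappa^2\cdot3$, so this report is $(3\varepsilon_0+2)$-DP.

The walk stops with probability $\lambda$. Otherwise it moves to $p_s$, and the responding user has sub-probability law $c\mu$. The move has score $\sigma+1-\tilde a_s/\hat a_s$, where $\tilde a_s$ is a fresh estimate of $a_s$. Let $Y$ be the total score of the walk started at $p$. Write $m(p)=\mathbb EY$ and $m_s=m(p_s)$.

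In round $t$, the simulator obtains a proposal $z$ by asking a sampled user to run $\mathcal R^{(t)}$. It runs the walk from $p^z$ and accepts with probability $(1+Y)/2$, clipped to $[0,1]$. It repeats this until a proposal is accepted.

**Good states.** A state consists of a prefix and its stored estimates. Call it *good* if, for all records $x,x'$ of $X$,
$$|v(x)-1|\le\eta,\qquad|\hat v(x)-v(x)|\le\eta,\qquad\Big|\frac1n\sum_s(\hat p_s-p_s)(x)\,c_s(x')\Big|\le\eta.\tag{5}$$
Consider the *ideal process*, which draws messages from their true law and stores estimates as above. Given the transcript, its estimates are independent and have negligible bias. The summands in the last two conditions are bounded by $\kappa^2$. Lemma 3.4 and Hoeffding's inequality therefore show that all its states are good, except with negligible probability. We now fix a good state.

**The mean score.** Given the responding user's value $x$, a move has mean score
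$$1-\hat v(x)+\frac{\hat v(x)-v(x)}{\hat v(x)}+\text{negligible}=1-v(x)+O(\eta^2).$$
Thus $m(p)=\mu(c\varphi)$ for a function $\varphi$ that does not depend on $p$ and satisfies, on the records of $X$,
$$\varphi=1-v+O(\eta^2)+\frac1{n\hat v}\sum_s\hat p_sm_s.$$
Since $\mu(c)\le1-1/(2\kappa)$, both $m$ and $\varphi$ are $O(\kappa\eta)$.

Replacing $\hat v$ by $1$ changes the last term by $O(\kappa\eta^2)$. So does replacing $\hat p_s$ by $p_s$, by the identity $m_s=\mu(c_s\varphi)$ and the last condition in (5). Hence
$$m(p)=\mu(c\psi)+O(\kappa\eta^2),\qquad\psi=1-v+\frac1n\sum_sp_sm_s.$$

Set $\tilde G(S,A,p)=1+m(p)$ at all depths up to $h=\lceil4\kappa^2\ell\rceil$. Substituting it into (2) gives $b=1+\psi+O(\kappa^2\eta^2+\kappa h/n)$. Replacing $\mu_A$ by $\mu$ costs a further $O(\kappa h/n)$. So $\tilde G$ satisfies (2) up to an error $\delta\lesssim1/n$, and Lemma 3.3 yields
$$|1+m(p)-G(p)|\lesssim1/n.\tag{6}$$

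**The size of the score.** Let $Y_i$ be the score of move $i$, which goes to position $s_i$, and set $Y_i=0$ after stopping. Each $Y_i$ has conditional mean $O(\eta)$, and each move has $|Y_i|\le4\sqrt{\lambda_{s_i}}/\ell$. For $\theta=\pm\ell/8$, the inequality $y\le\ln(1+y)+y^2$ gives
$$\theta Y\le\ln\prod_i(1+\theta Y_i)+\frac14\sum_i\lambda_{s_i}.$$
Except with negligible probability, the walk makes at most $2\kappa\ell$ moves. The product over these moves has expectation at most $(1+O(\ell\eta))^{2\kappa\ell}\le2$. So the first term exceeds $\ell/16$ with negligible probability.

After reaching $s$, the walk stops with probability $\lambda_s$. Hence $\Pr[\sum_i\lambda_{s_i}>\ell/4]\le e^{1/2-\ell/4}$. We conclude that $|Y|\le1$ except with negligible probability. As $\mathbb EY^2\lesssim1$, clipping changes the acceptance probability negligibly.

**Error and cost.** By (1) and (6), from a good state the simulated and true laws of the next message have ratio $1\pm\delta'$, where $\delta'\lesssim1/n$. Their KL divergence is $O(\delta'^2)$.

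Consider the process that follows the simulator in good states and the ideal process elsewhere. By the chain rule and Pinsker's inequality, its distance from the ideal process is $\lesssim1/\sqrt n$. It therefore reaches a bad state with probability $\lesssim1/\sqrt n$, and until then it agrees with the simulator.

In round $t$ there are $r=n-t+1$ unused positions. In a good state, each move reaches one of them with probability at least $r/(2n)$, and the walk then stops with probability $1/2$. Except with negligible probability, the round uses $O(\ell)$ proposals, each walk makes $O(\ell n/r)$ steps, and each step uses $O(\kappa\ell^4)$ reports. Summing over $r$ gives $n\kappa(\ln n)^{O(1)}$. The simulator aborts at this budget, which adds negligible error. ∎

**Theorem 4.2 (Lower bound).** Let $n\ge\max\{e^{\varepsilon_0},700\}$. Any simulator for shuffled binary $\varepsilon_0$-randomized response with error $1/3$ needs $\Omega(ne^{\varepsilon_0})$ samples from $\mu$, even if it sees them without noise.

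*Proof.* Consider datasets with $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+g$ ones, where $g=\lceil20\sqrt{n/\kappa}\rceil$. The sum of the reports has variance at most $n/\kappa$ on both. Its means differ by $g\frac{\kappa-1}{\kappa+1}\ge0.46g$. By Chebyshev's inequality, the two outputs are at total variation distance at least $0.9$.

The simulator's $m$ samples must therefore be at distance at least $0.9-2/3$ on the two datasets. Their KL divergence is $O(mg^2/n^2)=O(m/(n\kappa))$. Pinsker's inequality completes the proof. ∎

## 5 Equivalence with the Gaussian Mechanism

RR queries and Gaussian queries are interchangeable. The proof of the next lemma is in Appendix B.

**Lemma 5.1.** A query of either kind can be simulated exactly by queries of the other kind, whose number has scale $O(1)$.

Together with Theorem 3.1, this gives the following corollary.

**Corollary 5.2.** There is an absolute constant $C$ such that, for every $\varepsilon_0$-LDP protocol with $T$ rounds, $\mathcal A_{\rm s}$ has a simulator with at most $e^{C\varepsilon_0}T$ Gaussian queries and error $O(T\exp(-n/e^{C\varepsilon_0}))$.

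A Gaussian query has sensitivity $2/n$. By adaptive composition [Mir17], the simulator satisfies Rényi DP of every order $\alpha$ with parameter $2\alpha e^{C\varepsilon_0}T/n^2$. For $T=n$ and constant $\varepsilon_0$ this is $O(\alpha/n)$, the rate in [FMT23].

The simulation can also be reversed.

**Theorem 5.3.** There is an absolute constant $C$ such that the following holds for $\beta\in(0,1/2)$ and $n\ge2$. Every algorithm making $m\le n/\ln^C(n/\beta)$ adaptive RR or Gaussian queries is, up to error $\beta$ on every dataset, a post-processing of a shuffled single-pass $(\ln2)$-LDP protocol with a randomized server.

*Proof.* Each position is asked one question $g:\mathcal D\to[-1,1]$ and returns a sign with mean $g(x)/3$. Let $K=\Theta(\ln(n/\beta))$ be an integer with $n(2/3)^K\le\beta/2$. We describe a call that estimates $\mu(f)$.

Choose $s\in[n]$ uniformly. If $s$ is unused, ask the next unused position the question $f$ and return three times its answer. Unused positions are exchangeable, so the mean of this value, given $s$ and the past, is $\mathbb Ef(\xi_s)$.

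If $s$ has been used, let $q=q_s\in[1/3,2/3]$ be its likelihood. Repeat the following at most $K$ times, and then return the total.

1. Ask the next unused position the question $qf$, and add three times its answer to the total.
2. Ask the next unused position the question that $s$ was asked. Stop if it gives the same answer as $s$.

Let $y_k$ and $y_k'$ be the inputs of the two positions in iteration $k$. Given $s$ and the past, the mean of the total is
$$\sum_{k\le K}\mathbb E\Big[q(y_k)f(y_k)\prod_{l<k}(1-q(y_l'))\Big].$$
The posterior weight of an assignment contains the factor $q(\xi_s)$. After multiplication by $q(y_k)$ it is symmetric in $\xi_s$ and $y_k$, so we may replace $f(y_k)$ by $f(\xi_s)$. By exchangeability we may then replace $q(y_k)$ by $q(y'_k)$. The sum telescopes to
$$\mathbb E\Big[f(\xi_s)\Big(1-\prod_{l\le K}(1-q(y'_l))\Big)\Big].$$

The average of $f(\xi_s)$ over $s\in[n]$ is $\mu(f)$. Each call therefore has conditional mean within $(2/3)^K$ of $\mu(f)$, is bounded by $3K$, and uses at most $2K$ positions. Round its output randomly to $\pm3K$, preserving the mean. Except with probability $\beta/2$, up to $n$ calls can be coupled with exactly unbiased calls that use fresh randomness.

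By Lemmas 2.4 and 5.1, the $m$ queries can be answered using $K^{O(1)}(m+\ln(2/\beta))$ positions, except with probability $\beta/2$. For $m\ge1$ and $C$ large, this is at most $n$. ∎

Both simulations can be concatenated. They therefore apply to the adaptive composition of shuffled protocols studied in [FMT23]. For constant $\varepsilon_0$, a sequence of $k$ shuffled passes has the power of $\tilde\Theta(nk)$ Gaussian queries.

Our last result is a form of amplification that grows with the number of users who share a secret. It does not follow from any DP guarantee. For example, releasing the parity of $k$ bits by randomized response with parameter $1/\sqrt n$ is $(1/\sqrt n)$-DP, yet it reveals the parity with advantage $\Theta(1/\sqrt n)$ for every $k$.

**Corollary 5.4.** Let $P_0$ and $P_1$ be distributions on $\mathcal D^k$ that agree on every set of $k-1$ coordinates. Let $X_b$ consist of $k$ records drawn from $P_b$ and the same $n-k$ fixed records. For every single-pass $\varepsilon_0$-LDP protocol,
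$$d_{\rm TV}\big(\mathcal A_{\rm s}(X_0),\mathcal A_{\rm s}(X_1)\big)\le\left(\frac{e^{O(\varepsilon_0)}k}n\right)^{k/2}+O\big(n\exp(-n/e^{O(\varepsilon_0)})\big).$$

*Proof.* It suffices to consider the simulator of Corollary 5.2, with queries $f_1,\dots,f_m$ and $m=\kappa^{O(1)}n$. Fix an event $B$, a value $x_*\in\mathcal D$, and values $x_1,\dots,x_k$ of the $k$ records.

Run the simulator with all $k$ records set to $x_*$, and let $\zeta_i$ be the noise in query $i$. For $t\in\mathbb C^k$, put
$$g(t)=\mathbb E\Big[1_B\prod_{i\le m}e^{a_i\zeta_i-a_i^2/2}\Big],\qquad a_i=\frac1n\sum_{j\le k}t_j\big(f_i(x_j)-f_i(x_*)\big).$$
For $t\in\{0,1\}^k$, this is the probability of $B$ when record $j$ equals $x_j$ if $t_j=1$ and $x_*$ otherwise.

The function $g$ is entire. Since $\mathbb E|e^{a\zeta-a^2/2}|\le e^{|a|^2/2}$, we have $|g|\le e^{2k}$ on the polydisc of radius $R=n/\sqrt{mk}$. We may assume $R\ge2$, as the bound is otherwise trivial. Cauchy's estimate gives
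$$\Big|\sum_{t\in\{0,1\}^k}(-1)^{k-|t|}g(t)\Big|=\Big|\int_{[0,1]^k}\partial_1\cdots\partial_k\,g\Big|\le(2e^2/R)^k.$$
Every term other than $g(1,\dots,1)$ depends on at most $k-1$ records, so it has the same mean under $P_0$ and $P_1$. The two probabilities of $B$ thus differ by at most $2(2e^2/R)^k$. ∎

## References

[AJ22] K. Anand and M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.*, 2022.

[BBGN19] B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

[BEM+17] A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. *SOSP*, 2017.

[BGKNT07] M. Bayati, D. Gamarnik, D. Katz, C. Nair and P. Tetali. Simple deterministic approximation algorithms for counting matchings. *STOC*, 2007.

[BR05] A. Beskos and G. Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.*, 2005.

[Bre73] L. Brégman. Some properties of nonnegative matrices and their permanents. *Soviet Math. Dokl.*, 1973.

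[CSUZZ19] A. Cheu, A. Smith, J. Ullman, D. Zeber and M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.

[DF80] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.*, 1980.

[EFMRTT19] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. *SODA*, 2019.

[FMT21] V. Feldman, A. McMillan and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. *FOCS*, 2021.

[FMT23] V. Feldman, A. McMillan and K. Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. *SODA*, 2023. Version with errata: arXiv:2208.04591.

[HL72] O. Heilmann and E. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.*, 1972.

[HN24] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

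[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[JMNR19] M. Joseph, J. Mao, S. Neel and A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.

[KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

[LKPR11] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos and G. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms*, 2011.

[Mir17] I. Mironov. Rényi differential privacy. *CSF*, 2017.

[NP05] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

[SCW25] P. Su, H. Cheng and P. Wang. Decomposition-based optimal bounds for privacy amplification via shuffling. arXiv:2504.07414, 2025.

[Shv26] A. Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, 2026.

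[Sou03] G. Soules. New permanental upper bounds for nonnegative matrices. *Linear Multilinear Algebra*, 2003.

[TL26] S. Takagi and S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.

## A Proof of Lemma 2.4

We follow the envelope construction of [NP05], in the martingale form of [LKPR11], and track the dependence on $K$ and $\sigma$.

Let $k_i=2^ik_0$. Let $M_i$ be the mean of the first $k_i$ samples, and let $\mathcal G_i$ be their multiset. Let $f$ clip its argument to $[\sigma/2,1-\sigma/2]$, and let $\psi$ be the distance to $[7\sigma/8,1-7\sigma/8]$. Put
$$\alpha_i=\frac{8K}{\sigma\sqrt{k_i}},\qquad\beta_i=4K\exp\left(-\frac{k_i\sigma^2}{32K^2}\right).$$
We claim that
$$\big|\mathbb E[f(M_i)\mid\mathcal G_{i+1}]-f(M_{i+1})\big|\le\alpha_i\psi(M_{i+1})+\beta_i.\tag{7}$$

Given $\mathcal G_{i+1}$, $M_i$ is the mean of a sample drawn without replacement. It has expectation $M_{i+1}$ and variance at most $K^2/k_i$. If $M_{i+1}\notin[3\sigma/4,1-3\sigma/4]$, then $\psi(M_{i+1})\ge\sigma/8$, and (7) follows because $f$ is $1$-Lipschitz.

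Otherwise, $f(M_i)=M_i$ unless $|M_i-M_{i+1}|>\sigma/4$, and always $|f(M_i)-M_i|\le2K$. Hoeffding's inequality for sampling without replacement [Hoe63] bounds the probability of that deviation by $2\exp(-k_i\sigma^2/(32K^2))$. This proves (7).

Let $R_i=\sum_{j\ge i}(\alpha_j\psi+\beta_j)$, a convex function. Choose $k_0=(K/\sigma)^{O(1)}$ so that $R_0\le\sigma/2$ on $[-K,K]$. Then
$$U_i=f(M_i)-R_i(M_i),\qquad V_i=1-f(M_i)-R_i(M_i)$$
are nonnegative and have sum less than $1$. Let $\bar U_i,\bar V_i$ be their expectations given $\mathcal G_{i+1}$. These can be computed without knowing the sample distribution. By (7) and Jensen's inequality, $\bar U_i\le U_{i+1}$ and $\bar V_i\le V_{i+1}$.

At stage $0$, output $1$ with probability $U_0$, output $0$ with probability $V_0$, and otherwise continue. At stage $i+1$, use the probabilities
$$\frac{U_{i+1}-\bar U_i}{1-\bar U_i-\bar V_i}\qquad\text{and}\qquad\frac{V_{i+1}-\bar V_i}{1-\bar U_i-\bar V_i}.$$
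By induction, given $\mathcal G_i$, the algorithm has output $1$ by stage $i$ with probability $U_i$ and has output $0$ with probability $V_i$. Its output therefore has mean $\lim_i\mathbb EU_i=f(F)=F$.

The probability of reading more than $k_i$ samples is
$$2\,\mathbb ER_i(M_i)\le\Pr\big[|M_i-F|>\sigma/8\big]+2\sum_{j\ge i}\beta_j=O\left(Ke^{-k_i\sigma^2/(128K^2)}\right).$$
This gives the stated scale. ∎

## B Proof of Lemma 5.1

*RR queries from Gaussian queries.* Let $m=\mu(f)/4$ and let $Y$ answer the Gaussian query $f/4$. Then $\sqrt e\sin Y$ is bounded and has mean $\sin m\in[-1/4,1/4]$. Lemma 2.4 gives an estimator of $\sin m$ with values $\pm1/2$.

Write $\arcsin y=\sum_ka_ky^k$, where $0\le a_k\le1$ and $\sum_ka_k2^{-k}=\pi/6$. Draw $k$ with probability proportional to $a_k2^{-k}$. Output $2^k\pi/6$ times the product of $k$ independent estimates of $\sin m$. This is an unbiased estimator of $m$ bounded by $\pi/6$. A second application of Lemma 2.4 gives a bit with mean $\frac12+\frac{2m}3\in[\frac13,\frac23]$, which is the RR answer.

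*Gaussian queries from RR queries.* We use Poisson thinning as in [BR05]. Let $m=\mu(f)$, and propose $y$ with density proportional to $\exp(-y^2/2+3|y|)$. Let $Y_1,Y_2$ be independent RR answers multiplied by $3$. Then
$$V=\tfrac12\big(6|y|+9-y(Y_1+Y_2)+Y_1Y_2\big)\in[0,6|y|+9]$$
has mean $3|y|+9/2-ym+m^2/2$.

Draw a $\mathrm{Poisson}(6|y|+9)$ number of independent copies of $V$, and let each reject the proposal with probability $V/(6|y|+9)$. The proposal survives with probability $e^{-\mathbb EV}$, so an accepted $y$ has law $N(m,1)$. The overall acceptance probability is a positive absolute constant, and each proposal has cost of scale $O(1)$. ∎
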